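# Private Stationary Points of Smooth Nonconvex Compositions, Independent of the Inner Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We give differentially private algorithms for approximate stationary points of unconstrained, smooth, nonconvex compositional objectives. With $d$ variables and $N$ samples, write $u=\tilde O(\sqrt d/(\epsilon N))$. Our main result concerns Lipschitz objectives that depend on the data through the mean of a bounded feature vector and have Lipschitz first and second derivatives. For these, a polynomial-time algorithm reaches population gradient norm $O(1/\sqrt N+u)$ in every feature dimension. This is optimal among all private algorithms up to a logarithmic factor. Without the assumption on second derivatives we obtain $O(1/\sqrt N+u^{2/3})$. For general bounded, Lipschitz, smooth compositions we obtain empirical gradient norm $O(u^{4/7})$ in every inner dimension, whereas noisy gradient descent gives $O(u^{1/2})$. The exponents $2/3$ and $4/7$ are optimal for mechanisms that supply accurate gradients along arbitrary query paths. We do not prove that they are optimal for all algorithms.

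## 1 INTRODUCTION

The stochastic compositional optimization (SCO) problem is

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(g(x)),\qquad f(y)=\mathbb E_\xi F(y;\xi),\quad g(x)=\mathbb E_\zeta G(x;\zeta)\in\mathbb R^p. \tag{1}$$

We observe $n$ outer samples and $m$ inner samples, and put $N=\min\{n,m\}$. Liu, Li, Xiao and Low (2026) studied this problem under differential privacy (DP) for convex objectives, and left the nonconvex case open. In that case the usual goal is a point with small gradient.

Up to logarithms, $u=\sqrt d/(\epsilon N)$ is the error of one private gradient. Gradient descent needs about $\alpha^{-2}$ gradients to reach gradient norm $\alpha$, and paying for each of them gives $\alpha\approx u^{1/2}$. For single-level losses, variance reduction improves this to $u^{2/3}$ (Arora et al., 2023). That argument needs differences of nearby gradients to have small sensitivity, which fails for (1) when $\nabla f$ is merely Lipschitz. Releasing the inner value instead introduces a dependence on $p$.

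Our main result is that, for a broad class of compositions, the whole run of gradient descent costs as little privacy as one gradient. Suppose the data enter only through a mean of bounded features, and the objective has Lipschitz second derivatives. We draw one Gaussian perturbation of the mean and pass it through the *linearization* of the gradient map. The sensitivity that remains is of second order, so $T$ gradients can be released with error $O(u+u^2\sqrt T)$. At $T\approx u^{-2}$ the two terms agree. This gives the nearly optimal population rate $O(1/\sqrt N+u)$, without convexity or any condition on the landscape.

A second method needs only Lipschitz gradients. It keeps a hidden tracker and moves it toward each released noisy answer. The trackers of two neighboring datasets then approach each other in the directions that leak information. This method gives exponent $2/3$ for functions of a mean. Under the boundedness, Lipschitz and smoothness assumptions of Liu et al. (2026), it gives exponent $4/7$ for the empirical gradient. We also show that neither exponent can be improved by a better private gradient oracle, in the sense of Definition 3.5.

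**Table 1.** Empirical gradient norms of polynomial-time methods, up to logarithms. The feature dimension is $k$. For functions of a mean, the population bound is larger by at most $\sqrt{2/N}$.

| Method | Objective | Gradient norm | Lower bound |
|---|---|---|---|
| Noisy gradient descent | general composition | $u^{1/2}$ | |
| Arora et al. (2023) | single level | $u^{2/3}$ | |
| Gaussian noise on the mean | function of a mean | $\sqrt k/(\epsilon N)$ | |
| Theorem 4.1 | general composition | $u^{4/7}$ | path oracles |
| Theorem 4.2 | function of a mean | $u^{2/3}$ | path oracles |
| Theorem 5.1 | function of a mean, Assumption 3.3 | $u$ | all algorithms (population) |

**Paper Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 presents the tracking method and its limits. Section 5 presents the nearly optimal method, and Section 6 concludes. The main proofs are in the appendices.

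## 2 RELATED WORK

### 2.1 Stochastic Compositional Optimization

Tracking the inner value goes back to Wang, Fang and Liu (2017), and was refined by Chen et al. (2021). Liu et al. (2026) add gradient noise to these methods and also study output perturbation, both for convex objectives. Our tracker serves a different purpose, which is to absorb privacy loss. We use none of their privacy results.

### 2.2 Differentially Private Nonconvex Optimization

For single-level empirical problems, exponent $1/2$ appears in Wang, Ye and Xu (2017). Tran and Cutkosky (2022) and Arora et al. (2023) obtain $2/3$, and the latter prove a lower bound with exponent $1$. Lowy et al. (2024) reach exponent $1$ under landscape conditions such as quasar-convexity.

For nested objectives, Lowy and Liu (2025) give bilevel guarantees that do not depend on the inner dimension. Xu et al. (2026a,b) treat minimax and distributionally robust problems. We know of no earlier polynomial-time method that beats exponent $1/2$ under Assumption 3.1 uniformly in $p$, or attains exponent $1$ under Assumptions 3.2 and 3.3 uniformly in $k$.

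### 2.3 Perturbation and Lower Bound Techniques

Perturbing a statistic once and then optimizing freely is a standard idea (Zhang et al., 2012; Hall et al., 2013). It is dimension-free for objectives that are linear in the statistic. Under Assumption 3.3, Taylor's bound on its bias is of order $k/(\epsilon N)^2$, which suffices only for $k\lesssim\epsilon N\sqrt d$. Theorem 5.1 removes this restriction.

The use of contraction for privacy comes from amplification by iteration (Feldman et al., 2018), although we release every answer. Our gradient estimator is a two-point form of that of Flaxman et al. (2005).

The lower bounds use fingerprinting (Tardos, 2008; Bun et al., 2014; Dwork et al., 2015). Lemma D.1 is a version of the padded construction of Peter et al. (2024). The Hadamard decoding step follows Dwork and Yekhanin (2008).

## 3 PRELIMINARIES

### 3.1 Notations

Norms are Euclidean for vectors and operator norms for matrices. The empirical objective is $\Phi_S=f_S\circ g_S$, where $f_S$ and $g_S$ average over the two samples in $S$. Neighboring datasets differ in one record of either sample. Throughout, $0<\epsilon\le1$, $0<\delta\le1/N$, and

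$$\Delta=\frac2N,\qquad \ell=\log\frac{50N^2}{\delta},\qquad u=\frac{\ell\sqrt d}{\epsilon N}.$$

The symbols $c,C$ and the constants in $O(\cdot)$ are absolute.

### 3.2 Assumptions

All problem constants are normalized to one. Each theorem says which of the following assumptions it uses.

**Assumption 3.1 (general composition).** Each $F(\cdot;\xi)$ and each $G(\cdot;\zeta)$ is 1-Lipschitz and has a 1-Lipschitz derivative. Moreover, $\|G(x;\zeta)\|\le1$.

**Assumption 3.2 (function of a mean).** There are public feature maps $\phi_1,\phi_2$ with values in unit balls, and a public function $h$, such that $\Phi_S(x)=h(x,\theta_S)$ and $\Phi(x)=h(x,\mathbb E\theta_S)$, where

$$\theta_S=\Big(\tfrac1n\textstyle\sum_i\phi_1(\xi_i),\ \tfrac1m\sum_j\phi_2(\zeta_j)\Big)\in\mathbb R^k.$$

The function $h$ is 1-Lipschitz in $x$ and has a 1-Lipschitz gradient on $\mathbb R^d\times\mathbb R^k$. For every $S$, $\Phi_S(0)-\inf\Phi_S\le2$.

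**Assumption 3.3 (second-order smoothness).** For every $x$, the map $\theta\mapsto\nabla_xh(x,\theta)$ has a Jacobian $A_x(\theta)\in\mathbb R^{d\times k}$ that is 1-Lipschitz in $\theta$.

For example, let $G(x;\zeta)=\Psi(x)\phi_2(\zeta)$ and $F(y;\xi)=\langle\psi(y),\phi_1(\xi)\rangle$, where $\Psi$, $\psi$ and their first three derivatives are bounded. Then Assumptions 3.2 and 3.3 hold after rescaling and a smooth radial cutoff in $\theta$. The features may be moments or kernel features of arbitrarily large dimension.

Under Assumption 3.2, $\|\nabla\Phi(x)-\nabla\Phi_S(x)\|\le\|\theta_S-\mathbb E\theta_S\|$ for every $x$. For i.i.d. samples this gives

$$\mathbb E\sup_x\|\nabla\Phi(x)-\nabla\Phi_S(x)\|\le\sqrt{2/N}. \tag{2}$$

### 3.3 Differential Privacy

**Definition 3.4.** A mechanism is $(\epsilon,\delta)$-DP if its output laws satisfy $P_S(O)\le e^\epsilon P_{S'}(O)+\delta$ for all neighbors $S,S'$ and all events $O$. For an interactive mechanism, this must hold for the transcript under every query strategy.

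**Definition 3.5.** Let $0<\alpha\le1$ and $T=\lceil3/\alpha^2\rceil$. A *private $\alpha$-path oracle* receives adaptive queries $x_1,\dots,x_T$ with $x_1=0$ and $\|x_{t+1}-x_t\|\le\alpha$, and answers each $x_t$ with a vector $v_t$. It is $(\epsilon,\delta)$-DP. For every dataset and strategy, with probability at least $1-\delta$,

$$\max_t\|v_t-\nabla\Phi_S(x_t)\|\le\alpha.$$

**Lemma 3.6.** *Under Assumption 3.1 or 3.2, a private $\alpha$-path oracle yields an $(\epsilon,\delta)$-DP point $\tilde x$ with $\|\nabla\Phi_S(\tilde x)\|\le4\alpha$ with probability at least $1-\delta$.*

*Proof.* Return $x_t$ if $\|v_t\|\le3\alpha$, and otherwise set $x_{t+1}=x_t-\alpha v_t/\|v_t\|$. Return $0$ if all $T$ queries are used without stopping.

Under either assumption, $\Phi_S$ is 2-smooth and $\Phi_S(0)-\inf\Phi_S\le2$. If the answers are accurate, each step lowers $\Phi_S$ by at least $\alpha(\|v_t\|-\alpha)-\alpha^2>\alpha^2$. Since $T\alpha^2\ge3$, the method stops, and then $\|\nabla\Phi_S(x_t)\|\le4\alpha$. Privacy follows by post-processing. ∎

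Gradients have norm at most one. So whenever an upper bound below calls for $\alpha>1$, it suffices to return $0$.

## 4 NOISY TRACKING METHODS

### 4.1 The Algorithm

The method releases noisy finite differences, computed with a hidden offset $z$. Fix a radius $s$, a query point $x$ and a unit vector $e$. Under Assumption 3.1, let $J\in\mathbb R^{p\times d}$ be the Jacobian of $g_S$ at $x$. For $z=(y,w)\in\mathbb R^p\times\mathbb R^d$, define

$$q_S(z;x,e)=\langle w,e\rangle+\frac{f_S(g_S(x)+y+sJe)-f_S(g_S(x)+y-sJe)}{2s}. \tag{3}$$

Under Assumption 3.2, take $z\in\mathbb R^k$ and define

$$q_S(z;x,e)=\frac{h(x+se,\theta_S+z)-h(x-se,\theta_S+z)}{2s}. \tag{4}$$

**Algorithm 1: Noisy Tracking**

*Inputs:* dataset $S$, accuracy $\alpha$, epoch length $Q\le T$.

Set $s=\alpha/4$, $B=\lceil625d^2\ell/s^2\rceil$, $M=BQ$ and $\eta=s/(50\sqrt{M\ell})$. On query $x_t$:

1. If $Q$ divides $t-1$, set $z=0$.
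2. Repeat $B$ times:
   - Draw $e$ uniformly from the unit sphere, and draw $\nu\sim\mathcal N(0,1)$.
   - Record $e$ and $a=q_S(z;x_t,e)+\nu$.
   - Update $z\leftarrow z+\eta\nu\,\nabla_zq_S(z;x_t,e)$.
3. Answer $v_t=(d/B)\sum ae$, summing over these $B$ rounds.

The update is a gradient step on $\frac12(q_S(z)-a)^2$. Two runs that produce the same transcript therefore fit the same values. Any disagreement between their predictions reduces the distance between their trackers, and this limits the total disagreement.

### 4.2 Utility Analysis

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 1 with (3), $\alpha=Cu^{4/7}$ and $Q=\lceil1/\alpha\rceil$ is a private $\alpha$-path oracle. The resulting $(\epsilon,\delta)$-DP point satisfies*

$$\mathbb E\|\nabla\Phi_S(\tilde x)\|=O(u^{4/7}).$$

**Theorem 4.2.** *Under Assumption 3.2, Algorithm 1 with (4), $\alpha=Cu^{2/3}$ and $Q=T$ is a private $\alpha$-path oracle. For i.i.d. samples, the resulting $(\epsilon,\delta)$-DP point satisfies*

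$$\mathbb E\|\nabla\Phi(\tilde x)\|=O\big(N^{-1/2}+u^{2/3}\big).$$

Both methods use $O(d^2\ell/\alpha^4)$ rounds, and each round needs only values and first derivatives. The proofs are in Appendix B. The next theorem, proved in Appendix D, shows that both oracles are optimal up to logarithms.

**Theorem 4.3.** *Let $d\ge2$ and $\delta\le c/m$. In each case below there is an instance, with a public outer function, that has no private $\alpha$-path oracle.*

1. *Assumption 3.1 holds, $p=O(d/\alpha)$, and $\alpha\le c\min\{1,(\sqrt d/(\epsilon m))^{4/7}\}$.*
2. *Assumption 3.2 holds, $k=O(d/\alpha^2)$, and $\alpha\le c\min\{1,(\sqrt d/(\epsilon m))^{2/3}\}$.*

For single-level losses, one can refresh the gradient every $1/\alpha$ steps and release gradient differences in between, as in Arora et al. (2023). The error is $\tilde O(u/\sqrt\alpha)$, which gives exponent $2/3$. Part 1 therefore shows that composition makes private gradient release polynomially harder.

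## 5 A NEARLY OPTIMAL METHOD

### 5.1 The Algorithm

A Gaussian vector $\omega$ that hides $\theta_S$ has norm of order $\sqrt k/(\epsilon N)$. When $k$ is large, the objective at $\theta_S+\omega$ may bear no relation to the objective at $\theta_S$. The image of $\omega$ under a $d\times k$ Jacobian, however, has norm only $O(u)$. We use this image as the noise.

**Algorithm 2: Tangent Perturbation**

*Input:* dataset $S$.

Set $\sigma=3\Delta\sqrt\ell/\epsilon$, $\rho=3\sigma\sqrt{d\ell}=18u$, $\alpha=4\rho$ and $\tau=2\rho\sigma\sqrt T$. Draw $\omega\sim\mathcal N(0,\sigma^2I_k)$ once. On query $x_t$:

1. Round $x_t$ to a nearest point $\bar x_t$ of the lattice $\frac{\alpha}{2\sqrt d}\mathbb Z^d$.
2. Draw $\nu_t\sim\mathcal N(0,\tau^2I_d)$.
3. Answer $v_t=\nabla_xh(\bar x_t,\theta_S)+A_{\bar x_t}(\theta_S)\,\omega+\nu_t$.

The shared vector $\omega$ hides the first-order effect of a record on all answers at once. The fresh noise $\nu_t$ only has to hide the point at which we linearize.

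### 5.2 Utility Analysis

**Theorem 5.1.** *Under Assumptions 3.2 and 3.3, Algorithm 2 is a private $\alpha$-path oracle with $\alpha=72u$. For i.i.d. samples and every feature dimension $k$, the resulting $(\epsilon,\delta)$-DP point satisfies*

$$\mathbb E\|\nabla\Phi(\tilde x)\|=O\left(\frac1{\sqrt N}+\frac{\sqrt d\,\log(2N/\delta)}{\epsilon N}\right).$$

*The method makes one pass over the data. It then uses $O(u^{-2})$ gradients and Hessian–vector products of $h$.*

The proof is in Appendix C. The oracle guarantee uses only the bound $\|\theta_S-\theta_{S'}\|\le\Delta$. It therefore also applies when $\theta_S$ is another statistic with this sensitivity, such as the parameter vector of a stable learner.

The matching lower bound is the known one for private mean estimation. Appendix D includes a proof.

**Proposition 5.2.** *Let $\delta\le c/m$. There is an objective satisfying Assumptions 3.2 and 3.3, and depending only on the inner sample, with the following property. Every $(\epsilon,\delta)$-DP algorithm has, for some distribution,*

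$$\mathbb E\|\nabla\Phi(\tilde x)\|\ge c\min\Big\{1,\ \frac1{\sqrt m}+\frac{\sqrt d}{\epsilon m}\Big\}.$$

## 6 CONCLUSION

For functions of a mean under Assumptions 3.2 and 3.3, neither nonconvexity nor the feature dimension changes the private stationarity rate by more than a logarithm. With Lipschitz gradients only, we determined the best exponent for path oracles. It is $2/3$ for functions of a mean and $4/7$ for general compositions.

We leave open whether efficient algorithms that avoid path oracles can improve these two exponents. Theorem 4.1 concerns the empirical gradient, and a sharp population version is also open.

## References

Arora, R., Bassily, R., González, T., Guzmán, C., Menart, M., and Ullah, E. (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.

Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.

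Chen, T., Sun, Y., and Yin, W. (2021). Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Transactions on Signal Processing*.

Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.

Dwork, C. and Yekhanin, S. (2008). New efficient attacks on statistical disclosure control mechanisms. *CRYPTO*.

Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. (2018). Privacy amplification by iteration. *FOCS*.

Flaxman, A., Kalai, A., and McMahan, H. B. (2005). Online convex optimization in the bandit setting. *SODA*.

Hall, R., Rinaldo, A., and Wasserman, L. (2013). Differential privacy for functions and functional data. *JMLR*.

Liu, Z., Li, W., Xiao, X., and Low, B. K. H. (2026). Differentially private algorithms for the stochastic compositional optimization problem. *AISTATS*.

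Lowy, A. and Liu, D. (2025). Differentially private bilevel optimization: Efficient algorithms with near-optimal rates. Preprint.

Lowy, A., Ullman, J., and Wright, S. (2024). How to make the gradients small privately. *ICML*.

Peter, N., Tsfadia, E., and Ullman, J. (2024). Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.

Tardos, G. (2008). Optimal probabilistic fingerprint codes. *Journal of the ACM*.

Tran, H. and Cutkosky, A. (2022). Momentum aggregation for private non-convex ERM. *NeurIPS*.

Wang, D., Ye, M., and Xu, J. (2017). Differentially private empirical risk minimization revisited: Faster and more general. *NeurIPS*.

Wang, M., Fang, E. X., and Liu, H. (2017). Stochastic compositional gradient descent. *Mathematical Programming*.

Xu, D., Tao, Y., Ding, M., Fan, C., and Wang, D. (2026a). Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339.

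Xu, D., Ding, M., Ma, Z., Xie, H., Tao, Y., Slaitane, A., and Wang, D. (2026b). Differentially private non-convex distributionally robust optimization. arXiv:2602.16155.

Zhang, J., Zhang, Z., Xiao, X., Yang, Y., and Winslett, M. (2012). Functional mechanism: Regression analysis under differential privacy. *VLDB*.

# Supplementary Materials

Appendix A collects two standard estimates. Appendices B and C analyze the two algorithms, and Appendix D proves the lower bounds.

In the upper bounds we have $1/N\le\alpha\le1$, so $T\le4/\alpha^2\le4N^2$. We condition on any randomness of the query strategy. Given an oracle, the bounds in expectation follow from Lemma 3.6, from (2), and from $\|\nabla\Phi_S\|\le1$ and $\delta\le1/N$.

## A Supporting Lemmas

**Lemma A.1.** *Suppose a transcript consists of data-independent draws and of releases that are Gaussian given the past. Suppose release $i$ has covariance $\tau_i^2I$ under both $S$ and $S'$. Let $\mu_i$ be the difference of its two conditional means, divided by $\tau_i$, and let $V=\sum_i\|\mu_i\|^2$. If $P_S(V>\epsilon^2/(4\ell))\le\beta$, then for every event $O$,*

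$$P_S(O)\le e^\epsilon P_{S'}(O)+\beta+e^{-\ell}.$$

*Proof.* Under $P_S$, the log likelihood ratio is $Z+V/2$. Here $Z=\sum_i\langle\mu_i,\nu_i\rangle$, and the $\nu_i$ are the standardized noises. For $\lambda=2\ell/\epsilon$ we have $\mathbb Ee^{\lambda Z-\lambda^2V/2}=1$. Hence $Z\le\ell V/\epsilon+\epsilon/2$ except with probability $e^{-\ell}$. If also $V\le\epsilon^2/(4\ell)$, the log likelihood ratio is at most $\epsilon$. ∎

**Lemma A.2.** *Let $X_1,\dots,X_M$ be martingale differences in a Euclidean space. Suppose either that $\|X_i\|\le1$, or that $X_i=\nu_ib_i$ with $\|b_i\|\le1$ and $\nu_i$ standard normal given $b_i$ and the past. With probability at least $1-2e^{-\ell}$,*

$$\sum_i\|X_i\|^2\le6M\ell,\qquad \max_j\Big\|\sum_{i\le j}X_i\Big\|\le5\sqrt{M\ell}.$$

*Proof.* The conditional mean of $e^{\|X_i\|^2/4}$ is at most $\sqrt2$. Markov's inequality gives the first bound, with failure probability $e^{-\ell}$.

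Let $Y_j=\sum_{i\le j}X_i$ and $R=5\sqrt{M\ell}$. The variables $\mathbf 1\{\|Y_{i-1}\|\le R\}\langle Y_{i-1},X_i\rangle$ are conditionally $R$-sub-Gaussian. So all their partial sums are at most $R\sqrt{2M\ell}$, except with probability $e^{-\ell}$. Expanding the square and using induction on $j$ gives $\|Y_j\|^2\le2R\sqrt{2M\ell}+6M\ell\le R^2$. ∎

## B Privacy and Utility Analysis of Noisy Tracking

Fix neighbors $S,S'$ and put $\Lambda=8\Delta$. We first show that changing the dataset is almost the same as shifting the tracker.

**Lemma B.1.** *For both (3) and (4), $\nabla_zq_S$ has norm at most 2 and is $(1/s)$-Lipschitz. There is also a shift $\chi(x)$, depending on $S$ and $S'$, with the following properties.*

1. *$\|\chi(x)\|\le3\Delta$. The shift is $5\Delta$-Lipschitz for (3), and constant for (4).*
2. *For $\|z\|\le s$, the remainder $r=q_S(z;x,e)-q_{S'}(z+\chi(x);x,e)$ satisfies*

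$$|r|\le\Lambda s,\qquad\mathbb E_er^2\le\Lambda^2s^2/d,\qquad\|\nabla_zr\|\le\Lambda.$$

*Proof.* The bounds on $\nabla_zq_S$ follow by differentiating (3) and (4). For (4), take $\chi=\theta_S-\theta_{S'}$, which gives $r=0$.

For (3), write $f,g,J$ for the objects of $S$ and $\hat f,\hat g,\hat J$ for those of $S'$. Each of $g-\hat g$, $J-\hat J$ and $\nabla(f-\hat f)$ is bounded by $\Delta$ and is $\Delta$-Lipschitz. Define

$$\Gamma(v)=J^\top\nabla f(v)-\hat J^\top\nabla\hat f(v)=(J-\hat J)^\top\nabla f(v)+\hat J^\top\nabla(f-\hat f)(v).$$

Then $\|\Gamma\|\le2\Delta$, and $\Gamma$ is $2\Delta$-Lipschitz in each of $v$ and $x$. So $\chi(x)=(g(x)-\hat g(x),\ \Gamma(g(x)))$ satisfies property 1.

Put $v_\pm=g(x)+y\pm sJe$ and $\hat v_\pm=g(x)+y\pm s\hat Je$. Then

$$r=\frac{f(v_+)-f(v_-)-\hat f(\hat v_+)+\hat f(\hat v_-)}{2s}-\langle\Gamma(g(x)),e\rangle.$$

For $\|e\|\le1$ and $\|y\|\le s$, we have $\|v_\pm-\hat v_\pm\|\le s\Delta$ and $\|v_\pm-g(x)\|\le2s$. Therefore

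$$\nabla_er=\tfrac12\sum_\pm\Big[\Gamma(v_\pm)-\Gamma(g(x))+\hat J^\top\big(\nabla\hat f(v_\pm)-\nabla\hat f(\hat v_\pm)\big)\Big]$$

has norm at most $5\Delta s$. Since $r$ is odd in $e$, we get $|r|\le5\Delta s$ and $\mathbb E_er=0$. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbb E_er^2\le25\Delta^2s^2/(d-1)\le\Lambda^2s^2/d$. For $d=1$, the pointwise bound suffices.

Finally, $r$ does not depend on $w$, and

$$2s\|\nabla_yr\|\le\|\nabla(f-\hat f)(v_+)-\nabla(f-\hat f)(v_-)\|+2s\Delta\le4s\Delta.\qquad∎$$

### B.1 Proof of Theorems 4.1 and 4.2

**Parameters.** Since $B\le676d^2\ell/s^2$, we have

$$\eta M\le d\sqrt Q,\qquad \eta\ge\frac{s^2}{1300\,d\ell\sqrt Q},\qquad \eta\ell\le\frac1{16}. \tag{5}$$

Let $E=\lceil T/Q\rceil$ be the number of epochs. Then $E\sqrt Q=O(\alpha^{-3/2})$ in Theorem 4.1, and $E\sqrt Q=O(\alpha^{-1})$ in Theorem 4.2. For large $C$, both choices of $\alpha$ ensure

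$$\epsilon^2s^2\ge10^5\,d\ell^2\Lambda^2E\sqrt Q. \tag{6}$$

**Accuracy.** Index the rounds of an epoch by $i\le M$. By Lemma A.2, throughout the epoch,

$$\|z_i\|\le10\eta\sqrt{M\ell}\le s, \tag{7}$$

except with probability $2e^{-\ell}$.

For a continuously differentiable $\psi$ and $b$ uniform in the unit ball, the divergence theorem gives

$$d\,\mathbb E_e\Big[\frac{\psi(se)-\psi(-se)}{2s}\,e\Big]=\mathbb E_b\nabla\psi(sb).$$

Apply this with $\psi(v)=\langle w,v\rangle+f_S(g_S(x)+y+Jv)$ for (3), and with $\psi(v)=h(x+v,\theta_S+z)$ for (4). When $\|z\|\le s$, it shows that $d\,\mathbb E_e[q_Se]$ is within $3s$ of $\nabla\Phi_S(x)$. In that case we also have $|q_S|\le2$.

The tracker $z_i$ is determined before $e_i$ is drawn. For each query, apply Lemma A.2 to its $B$ terms $\nu_ie_i$. Apply it also to the terms $\frac14\mathbf 1\{\|z_i\|\le s\}(q_Se_i-\mathbb E_e[q_Se])$. Together with (7), this gives

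$$\|v_t-\nabla\Phi_S(x_t)\|\le3s+25d\sqrt{\ell/B}\le\alpha$$

for all $t$. The failure probability is at most $6Te^{-\ell}\le\delta$.

**Comparison of the trackers.** Include all pairs $(e_i,a_i)$ in the transcript, and generate it under $S$. Within an epoch, let $\hat z_i$ be the tracker that $S'$ would have after the same transcript. Let $\chi_i$ be the shift at the current query point, and let $r_i$ be the remainder at $z_i$. Define

$$D_i=z_i+\chi_i-\hat z_i,\qquad \mu_i=q_S(z_i)-q_{S'}(\hat z_i),$$

$$k_i=\nabla q_{S'}(\hat z_i),\qquad b_i=\nabla q_S(z_i)-k_i.$$

The noise that explains $a_i$ under $S'$ is $\nu_i+\mu_i$. Hence

$$D_{i+1}=\tilde D_i+\chi_{i+1}-\chi_i,\qquad \tilde D_i=D_i+\eta\nu_ib_i-\eta\mu_ik_i.$$

After the last round of the epoch we keep the shift unchanged. In Theorem 4.1 an epoch has path length at most 1, and in Theorem 4.2 the shift is constant. In both cases,

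$$\|\chi_1\|+\sum_i\|\chi_{i+1}-\chi_i\|\le\Lambda. \tag{8}$$

Call round $i$ *regular* if $\|z_i\|\le s$ and $\|D_i\|\le4\Lambda$. Regularity is determined before $e_i$ is drawn. In a regular round, Lemma B.1 and Taylor's theorem give

$$\|b_i\|\le5\Lambda/s,\qquad \langle k_i,D_i\rangle=\mu_i-\kappa_i,\qquad|\kappa_i|\le|r_i|+8\Lambda^2/s.$$

Expand $\|\tilde D_i\|^2$, and use $2\mu_i\kappa_i\le\mu_i^2/2+2\kappa_i^2$, $\|k_i\|\le2$ and $\eta\le1/16$. In a regular round, this yields

$$\|\tilde D_i\|^2+\eta\mu_i^2\le\|D_i\|^2+W_i, \tag{9}$$

where

$$W_i=2\eta\nu_i\langle D_i,b_i\rangle+2\eta^2\nu_i^2\|b_i\|^2+4\eta r_i^2+256\eta\Lambda^4/s^2.$$

We bound the partial sums of these four terms over regular rounds.

- Since $|\langle D_i,b_i\rangle|\le20\Lambda^2/s$, Lemma A.2 bounds the first by $200\eta\Lambda^2\sqrt{M\ell}/s=4\Lambda^2$.
- By Lemma A.2, the second is at most $300\eta^2M\ell\Lambda^2/s^2\le\Lambda^2$.
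- The variables $r_i^2/(\Lambda s)^2$ lie in $[0,1]$ and have conditional mean at most $1/d$. Their conditional exponential moments are at most $e^{2/d}$, so their sum is at most $2M/d+\ell$, except with probability $e^{-\ell}$. By (5) and $\sqrt Q\le2/\alpha$, the third term sums to at most $(8s^2\sqrt Q+s^2/4)\Lambda^2\le2\Lambda^2$.
- By (5) and (6), the fourth sums to at most $\Lambda^2$.

Thus, except with probability $7e^{-\ell}$, (7) holds and every partial sum of $W_i$ over regular rounds is at most $8\Lambda^2$.

On this event every round is regular. The first is, because $D_1=\chi_1$. Suppose rounds $1,\dots,j$ are regular, and let $X=\max\{4\Lambda,\|D_{j+1}\|\}$. We have

$$\|D_{i+1}\|^2-\|\tilde D_i\|^2\le2\|D_{i+1}\|\,\|\chi_{i+1}-\chi_i\|.$$

Summing (9) and using (8) gives

$$\|D_{j+1}\|^2+\eta\sum_{i\le j}\mu_i^2\le2X\Lambda+8\Lambda^2.$$

If $X>4\Lambda$, this would give $X^2\le2X\Lambda+8\Lambda^2$, which is false. So $X=4\Lambda$ and the induction continues. It follows that $\sum_i\mu_i^2\le16\Lambda^2/\eta$ over the epoch.

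**Privacy.** Summing over epochs and using (5) and (6) gives

$$\sum\mu_i^2\le16\Lambda^2E/\eta\le\epsilon^2/(4\ell),$$

except with probability $7Ee^{-\ell}$. Since $(7E+1)e^{-\ell}\le\delta$, Lemma A.1 proves privacy. ∎

## C Privacy and Utility Analysis of Tangent Perturbation

*Proof of Theorem 5.1.*

**A uniform Gaussian bound.** Every query has norm at most $4/\alpha$, and rounding moves it by at most $\alpha/4$. Let $\mathcal L$ be the set of possible rounded queries. Their lattice cells lie in the ball of radius $5/\alpha$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

$$|\mathcal L|\le(42/\alpha^2)^d\le e^{d\ell}.$$

For a fixed $d\times k$ matrix $A$, Gaussian concentration gives $\|A\omega\|\le\sigma\|A\|(\sqrt d+\sqrt{2t})$, except with probability $e^{-t}$. Take $t=(d+1)\ell$. For any fixed family $(A^{(x)})_{x\in\mathcal L}$, a union bound gives

$$\|A^{(x)}\omega\|\le\rho\|A^{(x)}\|\quad\text{for all }x\in\mathcal L, \tag{10}$$

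except with probability $e^{-\ell}$. Since (10) covers all of $\mathcal L$, it covers adaptively chosen queries.

**Privacy.** Fix neighbors with statistics $\theta$ and $\theta'$. We prove the stronger statement that the transcript remains private if $y=\theta_S+\omega$ is published first. Given $y$ and the past, $v_t$ is Gaussian with covariance $\tau^2I$ and mean $L^{\theta_S}_{\bar x_t}(y)$, where

$$L_x^\theta(y)=\nabla_xh(x,\theta)+A_x(\theta)(y-\theta).$$

The two conditional means differ by

$$\begin{aligned}L_x^\theta(y)-L_x^{\theta'}(y)={}&\nabla_xh(x,\theta)-\nabla_xh(x,\theta')-A_x(\theta')(\theta-\theta')\\&+\big(A_x(\theta)-A_x(\theta')\big)(y-\theta).\end{aligned}$$

By Assumption 3.3, the first line on the right has norm at most $\Delta^2/2$. Under the dataset with statistic $\theta$, we have $y-\theta=\omega$. Apply (10) to the matrices $A_x(\theta)-A_x(\theta')$, which have norm at most $\Delta$. Except with probability $e^{-\ell}$, the whole difference has norm at most $\Delta^2/2+\Delta\rho\le2\Delta\rho$ for all $x\in\mathcal L$.

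Counting the release of $y$ and all $T$ answers, the quantity $V$ in Lemma A.1 is then at most

$$\frac{\Delta^2}{\sigma^2}+\frac{4T\Delta^2\rho^2}{\tau^2}=\frac{2\Delta^2}{\sigma^2}=\frac{2\epsilon^2}{9\ell}\le\frac{\epsilon^2}{4\ell}.$$

Since $2e^{-\ell}\le\delta$, the transcript is $(\epsilon,\delta)$-DP.

**Accuracy.** Assumption 3.2 gives $\|A_x(\theta_S)\|\le1$. By (10), all the terms $A_{\bar x_t}(\theta_S)\omega$ have norm at most $\rho$, except with probability $e^{-\ell}$. Since $T\le e^{d\ell}$, the same Gaussian estimate gives

$$\max_t\|\nu_t\|\le\tau\rho/\sigma=2\rho^2\sqrt T\le4\rho^2/\alpha=\rho,$$

except with probability $e^{-\ell}$. Rounding changes the gradient by at most $\alpha/4$. The total error is at most $3\alpha/4$.

The method computes $\theta_S$ once and answers $T=O(u^{-2})$ queries, which gives the stated cost. ∎

## D Lower Bounds

### D.1 A Fingerprinting Lemma

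Let $0<\gamma\le1/8$ and $0<\vartheta\le1$. Declare each of $R$ coordinates *soft*, independently with probability $\gamma$. For a soft coordinate $a$, draw $w_a$ from the density $1/(\pi\sqrt{1-w^2})$ on $(-1,1)$. For any other coordinate, let $w_a$ be a uniform sign.

Given $w$, draw independent vectors $X_0,\dots,X_{m'}\in\{\pm1\}^R$, each with independent coordinates and mean $w$. Keep each of $X_1,\dots,X_{m'}$ independently with probability $\vartheta$, and replace the others by a blank record.

**Lemma D.1.** *Suppose an $(\epsilon,\delta)$-DP algorithm, with $\delta\le1/(16\pi m')$, maps these $m'$ records to $Y\in[-1,1]^R$. If $\mathbb E\langle Y,X_0\rangle\ge R/4$, then*

$$\vartheta m'\ge\frac{\sqrt{\gamma R}}{16\pi\epsilon}.$$

*Proof.* Let $\psi_a(t)=\mathbb E[Y_a\mid w_a=t]$, which is a polynomial in $t$. Then

$$\mathbb EY_aX_{0a}=\mathbb Ew_a\psi_a(w_a)\le\tfrac{1-\gamma}2\big(\psi_a(1)-\psi_a(-1)\big)+\gamma.$$

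Hence $\sum_a(\psi_a(1)-\psi_a(-1))\ge R/4$.

Let $U_{ia}=(X_{ia}-w_a)/\sqrt{1-w_a^2}$ if record $i$ is kept and $a$ is soft, and let $U_{ia}=0$ otherwise. Differentiating the likelihood gives

$$(1-t^2)\psi_a'(t)=\mathbb E\Big[Y_a\sum_{i\text{ kept}}(X_{ia}-t)\ \Big|\ w_a=t\Big].$$

Integrating against the soft density yields

$$\sum_i\mathbb E\langle Y,U_i\rangle=\frac\gamma\pi\sum_a\big(\psi_a(1)-\psi_a(-1)\big)\ge\frac{\gamma R}{4\pi}.$$

Now condition on record $i$ being kept. Let $Y'$ be the output after that record is resampled given $w$. Then $Z'=\langle Y',U_i\rangle$ has mean zero and second moment at most $\gamma R$. Also $\mathbb E\|U_i\|_1\le\gamma R$. Applying privacy to the positive and negative parts of $\langle\cdot,U_i\rangle$ gives

$$\mathbb E\langle Y,U_i\rangle\le\mathbb EZ'+(e^\epsilon-1)\mathbb E|Z'|+2\delta\,\mathbb E\|U_i\|_1\le2\epsilon\sqrt{\gamma R}+2\delta\gamma R.$$

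So $\gamma R/(4\pi)\le\vartheta m'(2\epsilon\sqrt{\gamma R}+2\delta\gamma R)$. The bound on $\delta$ completes the proof. ∎

### D.2 Proof of Proposition 5.2

Let $\theta\in\mathbb R^d$ be the mean of the inner records, which lie in the unit ball. Take $h(x,\theta)=c\sqrt{1+\|x-\theta\|^2}$. It satisfies Assumptions 3.2 and 3.3 for small $c$. The projection $\hat\theta$ of $\tilde x$ onto the unit ball obeys $\|\hat\theta-\theta\|\le C\|\nabla\Phi(\tilde x)\|$. It therefore suffices to bound the error of mean estimation from below.

The term $c/\sqrt m$ is the classical two-point bound for a biased coin.

For the privacy term, use the construction of Section D.1 with $R=d$, $m'=m$, $\gamma=1/8$ and $\vartheta=\min\{1,\sqrt d/(200\epsilon m)\}$. Encode a kept record as $X_i/\sqrt d$ and a blank as $0$. The population mean is then $\theta=\vartheta w/\sqrt d$. Let $Y$ be $\sqrt d\,\hat\theta/\vartheta$, clipped to $[-1,1]^d$. We have

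$$\mathbb E\langle Y,X_0\rangle=\mathbb E\langle Y,w\rangle\ge\tfrac78d-d\,\mathbb E\|\hat\theta-\theta\|/\vartheta.$$

An expected error of at most $\vartheta/2$ would contradict Lemma D.1. ∎

### D.3 Proof of Theorem 4.3

Let $d'=d-1$, $\lambda=C_0\alpha$ and $b=\lambda/\sqrt{d'}$. The absolute constant $C_0$ is fixed below, and $c$ is then chosen small enough that $\lambda\le1/4$.

- In part 1, let $E=\lfloor1/(4\alpha)\rfloor$, and let $K$ be the largest power of two not exceeding $1/(2\lambda)$.
- In part 2, let $E=1$, and let $K$ be the largest power of two not exceeding $1/(2\lambda\alpha)$.

**Smooth tests.** Put $H=\sqrt K/400$, and let $d_{\rm H}$ denote Hamming distance. There are unit vectors $\varphi(X)$, for $X\in\{\pm1\}^K$, in dimension $O(K)$, such that

$$\big|\langle\varphi(X),\varphi(X')\rangle-e^{-d_{\rm H}(X,X')/H}\big|\le0.01.$$

Indeed, tensor products of two planar unit vectors with inner product $e^{-1/H}$ give equality. The Johnson–Lindenstrauss lemma, applied to these $2^K$ vectors, then reduces the dimension.

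Let $W$ be a $K\times K$ Hadamard matrix. For $j\le K$, let $\mathcal C_j$ be the convex hull of $\{\varphi(X):(WX)_j\ge0\}$. Fix a smooth function $\beta:\mathbb R\to[-1,1]$ that equals $1$ on $(-\infty,0.04]$ and $-1$ on $[0.64,\infty)$. Define

$$\mathsf T_j(y)=\beta\big(\operatorname{dist}(y,\mathcal C_j)^2\big).$$

The squared distance to a convex set has a 2-Lipschitz gradient, whose norm is twice the distance. So $\mathsf T_j$ and $\nabla\mathsf T_j$ are $O(1)$-Lipschitz.

**The objective.** Let $\beta_0$ be a smooth bump supported in $(-1,1)$, with $\beta_0(0)=1$. For $t\in\mathbb R$, $v\in\mathbb R^{d'}$ and $y=(y^1,\dots,y^{d'})$, define

$$P(t,v,y)=c_0\sum_{j=1}^K\beta_0\Big(\frac{t-2\lambda j}\lambda\Big)\sum_{l=1}^{d'}b^2\sin(v_l/b)\,\mathsf T_j(y^l/b).$$

The terms of each inner sum involve disjoint variables. So each inner sum is bounded by $\lambda^2$, and its gradient has norm $O(\lambda)$ and is $O(1)$-Lipschitz. The bumps have disjoint supports. It follows that $|P|=O(c_0\lambda^2)$, and that $P$ and $\nabla P$ are $O(c_0)$-Lipschitz.

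A record is a tuple $\zeta=(\zeta^0,\dots,\zeta^{E-1})$ with $\|\zeta^r\|\le1$, where each $\zeta^r$ has $d'$ blocks. Write $x=(t,v)$. In part 2, take $h=P$ and use $\zeta^0$ as the feature vector. In part 1, take

$$G(x;\zeta)=c_1\Big(\beta_1(t),\ \frac v{\sqrt{1+\|v\|^2}},\ \sum_r\beta_2(t-4r)\zeta^r\Big),\qquad F=P(\cdot/c_1).$$

Here $\beta_1$ is smooth, 4-periodic and equal to $t$ on $[0,1]$. The function $\beta_2$ is smooth, supported in $(-1,2)$ and equal to $1$ on $[0,1]$. Choosing first $c_1$ and then $c_0$ as small absolute constants gives the required assumption in each part.

Let $\bar\zeta$ be the average record. In both parts,

$$\frac{\partial\Phi_S}{\partial v_l}(4r+2\lambda j,\,0)=c_0b\,\mathsf T_j(\bar\zeta^{r,l}/b). \tag{11}$$

These $EK\le\alpha^{-2}$ points lie on a segment that starts at $0$ and has length at most $1/\alpha$. One fixed admissible path of at most $T$ queries therefore visits all of them.

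**The data.** Use the construction of Section D.1 with

$$R=Ed'K,\qquad m'=\lceil\lambda m\rceil,\qquad\vartheta=1,\qquad\gamma=10^{-6}H/K.$$

Split each $X_i$ into blocks $X_i^{r,l}\in\{\pm1\}^K$. For $1\le i\le m'$, set $\zeta_i^{r,l}=(bm/m')\varphi(X_i^{r,l})$, and let the remaining records be zero. Then $\|\zeta_i^r\|\le1$, and $\bar\zeta^{r,l}/b$ is the average of the vectors $\varphi(X_i^{r,l})$.

Fix a block and omit its indices. By Markov's inequality, it has more than $H/100$ soft coordinates with probability at most $10^{-4}$. Otherwise $\langle\bar\zeta/b,\varphi(X_0)\rangle\ge0.98$, which has two consequences.

- If $(WX_0)_j\ge0$, then $\operatorname{dist}(\bar\zeta/b,\mathcal C_j)\le0.2$. The test in (11) equals $1$.
- If $(WX_0)_j\le-4H$, then every $X$ with $(WX)_j\ge0$ has $d_{\rm H}(X,X_0)\ge2H$. So every point of $\mathcal C_j$ has inner product at most $0.15$ with $\varphi(X_0)$. The distance is at least $0.83$, and the test equals $-1$.

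**Decoding.** Suppose a private $\alpha$-path oracle exists. Let $\varsigma_j^{r,l}\in\{\pm1\}$ be the sign of its estimate of (11). An answer with error at most $\alpha$ misreads at most $\alpha^2/(c_0b)^2=d'/(c_0C_0)^2$ tests whose value is $\pm1$. Take $C_0=100/c_0$, and note that $\delta\le10^{-4}$ for small $c$.

Call a triple $(r,l,j)$ *bad* if its block has too many soft coordinates, if the oracle fails, or if its test is misread. Averaged over triples, the probability of being bad is at most $4\cdot10^{-4}$.

In each block, put $Z=WX_0/\sqrt K$. Since $X_0$ is uniform, $\mathbb EZ_j^2=1$ and $\mathbb EZ_j^4\le3$, so $\mathbb E|Z_j|\ge1/\sqrt3$. If $\varsigma_jZ_j<0$, then either the triple is bad or $|Z_j|\le4H/\sqrt K=0.01$. By Cauchy–Schwarz, on average over blocks,

$$\frac{\mathbb E\langle\varsigma,Z\rangle}K\ge\frac1{\sqrt3}-0.02-2\sqrt{4\cdot10^{-4}}\ge\frac12.$$

The vector $W^\top\varsigma/\sqrt K$ has squared norm $K$, and its inner product with $X_0$ is $\langle\varsigma,Z\rangle$. Clipping a number $t$ to $[-1,1]$ changes it by at most $t^2/4$. So clipping this vector lowers the inner product by at most $K/4$. Concatenating the clipped vectors of all blocks gives a private $Y\in[-1,1]^R$ with $\mathbb E\langle Y,X_0\rangle\ge R/4$.

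Lemma D.1 now yields, for an absolute constant $c_2>0$,

$$C_0\alpha m+1\ \ge\ \frac{c_2\sqrt{dE}\,K^{1/4}}\epsilon.$$

The right side is of order $\sqrt d\,\alpha^{-3/4}/\epsilon$ in part 1, and of order $\sqrt d\,\alpha^{-1/2}/\epsilon$ in part 2. It exceeds $2$ when $c$ is small. Hence $\alpha^{7/4}=\Omega(\sqrt d/(\epsilon m))$ in part 1, and $\alpha^{3/2}=\Omega(\sqrt d/(\epsilon m))$ in part 2. For small enough $c$, each contradicts the hypothesis on $\alpha$. ∎
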